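# One adaptation rate for all discount factors: best-response dynamics in finite zero-sum stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best-response dynamics of Leslie, Perkins and Xu for finite two-player zero-sum stochastic games, in which mixed actions and continuation payoffs are revised in all states. In those dynamics the continuation payoffs adapt at a vanishing rate. We prove that a small fixed rate, depending only on the number of states, gives exponential convergence to equilibrium for every discount factor. The same rate gives convergence without discounting when the average-payoff optimality equation has a solution. We also show that the $\delta$-converging dynamic learns strategies as well as values. Its strategies are asymptotically optimal for the current discount factor, and for the limit average payoff if the asymptotic value does not depend on the state.

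These results rest on a property of every map on $\mathbb R^d$ that is nonexpansive in the maximum norm: the length of a trajectory of its flow is at most a constant, depending only on $d$, times the distance between its endpoints. A related estimate shows that, for such maps with a fixed point, the worst-case residual after $n$ averaged iterations has order $\min\{d/n,n^{-1/2}\}$.

*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Nonexpansive maps; Value iteration

## 1. Introduction

A boundedly rational player in a stochastic game has two things to learn: how her opponent behaves, and what each state is worth. Each estimate disturbs the other. Leslie et al. (2020) resolve this difficulty in zero-sum games by separating the two tasks. Mixed actions move towards best responses at a constant rate, while continuation payoffs are revised at rate $1/t$. To reach the asymptotic value they add a third and still slower process, which raises the discount factor $\delta$ to 1.

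The reason for such a separation is simple. While the continuation payoffs move, the strategies lag behind, and the lag feeds errors back into the continuation payoffs. The usual analysis absorbs these errors through the contraction of the Shapley operator, whose strength is $1-\delta$. On this account, more patient players must revise their valuations more slowly.

We show that a finite state space has a stabilising effect of its own, which does not weaken with patience. With $d$ states, the continuation payoffs cannot travel far without ending far from where they began. The constant in this statement depends on $d$ alone, and the statement survives errors that are a small fraction of the current speed. The errors produced by best-response adjustment are of exactly this kind.

Our first application removes the vanishing rate. For each $d$ there is a number $\kappa_d>0$ such that the best-response dynamic with any fixed adaptation rate $\kappa\le\kappa_d$ converges exponentially in every finite zero-sum game with $d$ states. The threshold does not depend on the discount factor, the payoffs, the transitions or the numbers of actions. Convergence persists with no discounting if the average-payoff optimality equation is solvable, as it is in irreducible games.

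We next turn to the $\delta$-converging dynamic, for which Leslie et al. (2020) establish convergence of payoffs. Accurate continuation payoffs do not by themselves imply good play, because the standard bound divides their error by $1-\delta$. We prove that in every finite game the strategies are asymptotically optimal for the current discount factor. If the asymptotic value is the same in all states, they are also asymptotically optimal for the limit average payoff. For this class of games, that answers a question left open by Leslie et al. (2020).

Finally, we apply the method to averaged value iteration. When there is a fixed point, the classical bound on the residual after $n$ steps has order $n^{-1/2}$. We prove a bound of order $d/n$, and show that the smaller of the two is sharp up to a numerical factor.

Earlier work and the limits of our results are discussed in Section 6. Complete proofs are in the appendices.

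## 2. The game models

We first state the geometric result on which the paper depends. We then introduce stochastic games and their auxiliary games.

### 2.1. Nonexpansive maps

Throughout, $\|\cdot\|$ is the maximum norm. A map $T:\mathbb R^d\to\mathbb R^d$ is *nonexpansive* if $\|Tz-Tz'\|\le\|z-z'\|$ for all $z,z'$. Its *residual* is the 2-Lipschitz function
$$\rho(z)=\rho_T(z):=\|Tz-z\|.$$
For $\alpha\in(0,1)$ put $T_\alpha z:=(1-\alpha)z+\alpha Tz$. Since $T_\alpha$ is nonexpansive, $\rho(T_\alpha z)\le\rho(z)$.

Any continuously differentiable path $u$ satisfies
$$u'(\tau)=Tu(\tau)-u(\tau)+e(\tau)\tag{2.1}$$
for a continuous *error* $e$. For an interval $I$ with endpoints $\tau_1<\tau_2$, put
$$D(I):=\|u(\tau_2)-u(\tau_1)\|,\qquad \ell(I):=\int_I\rho(u(\tau))\,d\tau,\qquad \mu(I):=\int_I\|e(\tau)\|\,d\tau.$$
We write $|\cdot|$ for the Lebesgue measure of a set of times, and define
$$C_d:=8(90d)^{4^d+2},\qquad \theta_d:=\frac1{100\,d\,C_d},\qquad \kappa_d:=\frac{\theta_d}{8}.$$

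**Theorem 2.1.** *Let $T$ be nonexpansive on $\mathbb R^d$, and let $u$ satisfy (2.1) on a compact interval $I$.*

*(i) If $z_{k+1}=T_\alpha z_k$ for all $k$, then for every $n\ge1$,*
$$\rho(z_n)\le\frac{8d\,\|z_n-z_0\|}{\alpha(1-\alpha)n}.$$

*(ii) For every $a>0$,*
$$a\,\big|\{\tau\in I:\rho(u(\tau))>a\}\big|\le 8d\,\big(D(I)+\mu(I)\big).$$
*In particular,*
$$|I|\,\min_{\tau\in I}\rho(u(\tau))\le 8d\,\big(D(I)+\mu(I)\big).\tag{2.2}$$

*(iii) If $\|e(\tau)\|\le\theta_d\,\rho(u(\tau))$ throughout $I$, then $\ell(I)\le C_d\,D(I)$.*

When $e=0$, the residual is the speed of the path and $\ell(I)$ is its length. No fixed point or smoothness of $T$ is assumed. The choice of norm matters: for rotations of the Euclidean plane through small angles, none of the three bounds holds with a uniform constant.

*Sketch proof.* Suppose that $e=0$ and that the trajectory is bounded. For $p>0$, let
$$M_p(\tau)=\max_{h\ge0}\big(\|u(\tau+h)-u(\tau)\|-ph\big).$$
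Nonexpansiveness makes $M_p$ nonincreasing. When $M_p$ is positive, the maximum is attained by a single coordinate, so $M_p$ falls at one of the rates $\pm u_s'(\tau)-p$. There are only $2d$ numbers $\pm u_s'(\tau)$, and most $p$ are far from all of them. The average of $M_p$ over $p$ is therefore a Lyapunov function with a definite rate of decrease. This gives (i) and (ii).

By (2.2), the distance from the path to any of its later points has controlled variation. A pigeonhole argument over coordinates turns this into (iii). The full proof is in Appendices A and B. □

### 2.2. Zero-sum stochastic games

A game $\Gamma$ has a set $S$ of $d$ states and, in each state $s$, a finite action set $A_s^i$ for player $i=1,2$. Mixed actions $x_s=(x_s^1,x_s^2)$ give Player 1 the expected stage payoff $r_s(x_s)$ and lead to state $s'$ with probability $P_{s,s'}(x_s)$. Player 2 receives $-r_s(x_s)$. We normalise Player 1's stage payoffs to lie in $[0,1]$. A stationary strategy profile is a family $x=(x_s)_{s\in S}$.

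For $\delta\in(0,1)$, let $U_s$ be the expectation of $(1-\delta)\sum_{n\ge0}\delta^nr_n$ from initial state $s$, where $r_n$ is the payoff at stage $n$. Let $\mathrm{Val}(\delta)\in[0,1]^S$ be the vector of values. The *exploitability* of $x$ is
$$E_\delta(x):=\max_{s\in S}\Big(\sup_{\sigma^1}U_s(\sigma^1,x^2)-\inf_{\sigma^2}U_s(x^1,\sigma^2)\Big),$$
where $\sigma^i$ ranges over all strategies, stationary or not. Each of $x^1$ and $x^2$ is $E_\delta(x)$-optimal from every state.

Bewley and Kohlberg (1976) prove that, for $\delta$ near 1, $\mathrm{Val}(\delta)$ is a convergent power series in a fractional power of $1-\delta$. Its limit $v$ as $\delta\to1$ is the *asymptotic value*.

A strategy of Player 1 *guarantees $c$ on average* if, from every state and against every strategy of Player 2, the lower limit of the expected average of the first $N$ stage payoffs is at least $c$. The definition for Player 2 is symmetric.

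### 2.3. Auxiliary games

Given continuation payoffs $u\in\mathbb R^S$, the auxiliary game in state $s$ has payoff
$$f_s(x_s):=(1-\delta)r_s(x_s)+\delta\sum_{s'}P_{s,s'}(x_s)u_{s'}.\tag{2.3}$$
Let $br_s^i$ be its best-response correspondences and $\Phi_\delta(u)_s$ its value. The map $\Phi_\delta$ is a $\delta$-contraction with fixed point $\mathrm{Val}(\delta)$ (Shapley, 1953). For $u\in[0,1]^S$,
$$\|\Phi_\delta(u)-\Phi_{\delta'}(u)\|\le|\delta-\delta'|.\tag{2.4}$$
We track the residual $\rho=\|\Phi_\delta(u)-u\|$ and the *energy*
$$w:=\max_{s\in S}\Big(\max_{y^1}f_s(y^1,x_s^2)-\min_{y^2}f_s(x_s^1,y^2)\Big).$$
Note that $|f_s(x_s)-\Phi_\delta(u)_s|\le w$. The following standard lemma is proved in Appendix C.

**Lemma 2.2.** *Put $\varepsilon=(\rho+w)/(1-\delta)$. Then $E_\delta(x)\le2\varepsilon$. Moreover, $x^1$ guarantees $\min_su_s-\varepsilon$ on average, and $x^2$ guarantees $\max_su_s+\varepsilon$ on average.*

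The *undiscounted auxiliary game* has payoff $r_s(x_s)+\sum_{s'}P_{s,s'}(x_s)u_{s'}$. Its value $\Psi(u)_s$ defines a nonexpansive map $\Psi$ that commutes with the addition of constants. The average-payoff optimality equation is
$$\Psi(h)=h+g\mathbf 1,\qquad g\in\mathbb R,\ h\in\mathbb R^S.\tag{2.5}$$
It has a solution in every irreducible game (Hoffman and Karp, 1966).

## 3. The best-response dynamic with a fixed adaptation rate

Fix $\kappa>0$. Starting from any $x(0)$ and any $u(0)\in[0,1]^S$, consider the system
$$\begin{cases}\dot u_s=\kappa\,\big(f_s(x_s)-u_s\big),&\text{(a)}\\[2pt] \dot x_s^i\in br_s^i(x_s^{-i})-x_s^i,\quad i=1,2,&\text{(b)}\end{cases}\tag{3.1}$$
for all $s\in S$. This is the dynamic of Leslie et al. (2020) with $\kappa$ in place of $1/t$. Each continuation payoff is now an exponentially weighted average of past auxiliary payoffs, and the players make no use of calendar time. Solution trajectories exist by the results in Aubin and Cellina (1984).

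**Theorem 3.1.** *Let $\Gamma$ have $d$ states, let $\delta\in(0,1)$, and suppose that*
$$0<\kappa\le\max\left\{\kappa_d,\ \frac1{2000\,d\,\log\big(2/(1-\delta)\big)}\right\}.$$
*Then along every solution trajectory of (3.1), for all $t\ge0$,*
$$\|u(t)-\mathrm{Val}(\delta)\|\le4e^{-\kappa(1-\delta)t/2},\qquad E_\delta(x(t))\le\frac{18}{1-\delta}\,e^{-\kappa(1-\delta)t/2}.$$

The first threshold is independent of $\delta$. The second is much larger unless $\delta$ is extremely close to 1. For a given $\kappa$, the exponent is optimal up to the factor 2: with one state and no choices, the error decays exactly as $e^{-\kappa(1-\delta)t}$.

*Sketch proof.* The energy decays at rate 1 and is replenished in proportion to $\|\dot u\|$. Hence $w\le8\kappa\rho$ after a transient. From then on, in the time variable $\kappa t$, the path $u$ satisfies (2.1) with $\|e\|\le8\kappa\rho$. Theorem 2.1 shows that the error accumulated over a period of length $2/(1-\delta)$ is a small fraction of the distance to the value. Over such a period, discounting removes a larger fraction. The full proof is in Appendix C. □

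Since (3.1) is autonomous, the theorem passes directly to fictitious play in discrete time.

**Corollary 3.2.** *Let $\kappa$ be as in Theorem 3.1 and let $u(0)\in[0,1]^S$. At each step $n$ and in every state, let $b_s^i(n)$ be a best response in the current auxiliary game, and set*
$$x_s^i(n+1)=x_s^i(n)+\frac{b_s^i(n)-x_s^i(n)}{n+1},\qquad u_s(n+1)=u_s(n)+\kappa\,\frac{f_s(x_s(n))-u_s(n)}{n+1}.$$
*Then $u(n)\to\mathrm{Val}(\delta)$ and $E_\delta(x(n))\to0$.*

The threshold $\kappa_d$ remains valid when discounting is dropped.

**Theorem 3.3.** *Let $\Gamma$ have $d$ states, suppose that (2.5) has a solution $(g,h)$, and let $0<\kappa\le\kappa_d$. Run (3.1) with the undiscounted auxiliary games. Then along every solution trajectory:*

*(i) $u(t)-\kappa gt\mathbf 1$ converges to a vector $h'$ with $\Psi(h')=h'+g\mathbf 1$;*

*(ii) $x^1(t)$ and $x^2(t)$ guarantee $g-\varepsilon(t)$ and $g+\varepsilon(t)$ on average, where $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon(t)\,dt<\infty$.*

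## 4. Strategies in the δ-converging dynamic

We now allow an arbitrary finite game, whose asymptotic value may vary across states. Starting at $t=2$ from $\delta(2)\in(0,1)$, $u(2)\in[0,1]^S$ and any $x(2)$, let
$$\begin{cases}\dot\delta=\dfrac{1-\delta}{t\log t},&\text{(a)}\\[6pt] \dot u_s=\kappa(t)\big(f_s(x_s)-u_s\big),&\text{(b)}\\[2pt] \dot x_s^i\in br_s^i(x_s^{-i})-x_s^i,\quad i=1,2.&\text{(c)}\end{cases}\tag{4.1}$$
The auxiliary games use the current discount factor. The choice $\kappa(t)=1/t$ gives the $\delta$-converging dynamic of Leslie et al. (2020).

**Theorem 4.1.** *Let $\Gamma$ have $d$ states. Suppose that either $\kappa(t)=1/t$, or $\kappa(t)$ is a constant in $(0,\kappa_{d+1}/2]$. There is $\beta>0$, depending on $\Gamma$ and $\delta(2)$, such that along every solution trajectory of (4.1):*

*(i) both $\|u(t)-v\|$ and $E_{\delta(t)}(x(t))$ are $O\big((\log t)^{-\beta}\big)$;*

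*(ii) if $v$ is the same in all states, then $x^1(t)$ and $x^2(t)$ guarantee it on average up to $O\big((\log t)^{-\beta}\big)$.*

Part (ii) cannot hold for all games. In the Big Match, no stationary strategy of Player 1 comes close to guaranteeing the value on average (Blackwell and Ferguson, 1968).

*Sketch proof.* Take $\kappa(t)=1/t$ and $\tau=\log t$, so that $1-\delta=c/\tau$. By Lemma 2.2 we need $\rho=o(1/\tau)$. Over a window of length $\eta\tau$, the map $\Phi_\delta$ changes by $O(\eta/\tau)$. The net displacement of $u$ over the window is $o(1)$, because $u$ converges. Inequality (2.2) then bounds the residual somewhere in the window by $o(1)/(\eta\tau)+O(\eta/\tau)$, and the residual can subsequently rise by only $O(\eta/\tau)$. The full proof is in Appendix D. □

## 5. Averaged value iteration

If the auxiliary games are solved exactly, the discrete counterpart of our undiscounted dynamic is
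$$z_{n+1}=(1-\alpha)z_n+\alpha\Psi(z_n).\tag{5.1}$$
This is the Krasnoselskii–Mann iteration of $\Psi$. Let $x(n)$ be any profile that is optimal in the undiscounted auxiliary games at $z_n$.

Suppose that (2.5) holds, and take $\alpha=1/2$. Theorem 2.1(i), applied to $\Psi-g\mathbf 1$, gives
$$\|\Psi(z_n)-z_n-g\mathbf 1\|\le\frac{64\,d\,\|z_0-h\|}{n}.$$
As in Theorem 3.3, both strategies in $x(n)$ guarantee $g$ on average up to this amount. The dependence of the residual bound on $d$ and $n$ is sharp.

**Theorem 5.1.** *For $d\ge3$ and $n\ge1$, let $R(d,n)$ be the supremum of $\rho(T_{1/2}^nz_0)$ over all $z_0$ and all nonexpansive maps $T$ on $\mathbb R^d$ with a fixed point within distance 1 of $z_0$. Then*
$$\frac1{20}\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}\le R(d,n)\le64\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}.$$
*The lower bound holds already for transition matrices of Markov chains.*

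Without (2.5) we obtain a Tauberian result: convergence of the average payoff per stage forces convergence of the payoff from one additional stage. Here the action sets need not be finite.

**Theorem 5.2.** *Consider a game with finitely many states, compact metric action sets, and continuous payoffs and transitions. Let $z_0=0$ and $\alpha\in(0,1)$ in (5.1), and suppose that $z_n/(\alpha n)$ converges. Then $\Psi(z_n)-z_n$ converges to the same limit, and $E_{\delta_n}(x(n))\to0$, where $\delta_n=\alpha n/(1+\alpha n)$.*

The hypothesis holds in every finite game, by the convergence of the finite-horizon values (Bewley and Kohlberg, 1976) in the game with payoffs $\alpha r$ and transitions $(1-\alpha)\mathrm{Id}+\alpha P$. Both theorems are proved in Appendix E.

## 6. Discussion

Convergence of the best-response dynamic in zero-sum normal-form games is proved by Harris (1998) and Hofbauer and Sorin (2006), and we use their energy calculation. For stochastic games, Leslie et al. (2020) and Sayin et al. (2022) require the relative adaptation rate to vanish; see Ozdaglar et al. (2021) for a survey. The closest result to Theorem 3.1 is that of Baudin and Laraki (2022, Theorem 5.2). They allow a nonvanishing rate, but then obtain only approximate equilibria, with an error proportional to the rate and a constant that depends on $\delta$. Their discrete-time procedure for zero-sum games repeatedly halves the rate. Theorem 3.1 and Corollary 3.2 give exact convergence at one rate for all $\delta$.

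Vigeral (2010) studies (2.1), and its version with a moving discount factor, in arbitrary Banach spaces. His estimates give $\rho=o(1-\delta)$ when the discount factor moves sufficiently slowly. The schedule $1-\delta=c/\tau$ of the $\delta$-converging dynamic lies outside that range.

For the Krasnoselskii–Mann iteration, the bound of order $n^{-1/2}$ is due to Baillon and Bruck (1996), and to Cominetti et al. (2014) for general step sizes. Bravo and Cominetti (2018) show that it is sharp in infinite dimension. Faster rates for value iteration are known if the iteration is modified by anchoring (Lee and Ryu, 2025), or under recurrence assumptions, with constants that depend on the transition probabilities (Akian et al., 2023). We know of no earlier bound of order $d/n$ for the unmodified iteration of a general nonexpansive map in the maximum norm.

Theorem 2.1 has two other antecedents. Parts (i) and (ii) are nonlinear relatives of the theorem of Dmitriev and Dynkin (1946), which confines the eigenvalues of a stochastic matrix of given size to a sector with vertex 1. Part (iii) is related to the finite length of bounded self-contracted curves (Stepanov and Teplitskaya, 2017). Our trajectories need not be self-contracted, since they can spiral. The idea of bounding length by excluding long sequences without aligned triples, used in Lemma B.1, comes from Zolotov (2018).

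Three limitations remain. Our $\kappa_d$ is doubly exponentially small, and we do not know its best order. We update all states at all times, so we do not treat the state-dependent fictitious play of Leslie et al. (2020), in which beliefs change only in the state being visited. Finally, both players know the game and follow the same rule.

## Appendix A. Proof of Theorem 2.1(i) and (ii)

For a locally Lipschitz path $y$, differentiating $e^\tau y(\tau)$ shows that
$$\|y\|'\le\|y'+y\|-\|y\|\quad\text{almost everywhere}.\tag{A.1}$$
Take $y=u-z$, where $u$ satisfies (2.1) and $z$ is any point. Then $y'+y=Tu-z+e$, and so for $\tau_1<\tau_2$,
$$\|u(\tau_2)-z\|\le\|u(\tau_1)-z\|+(\tau_2-\tau_1)\rho(z)+\mu([\tau_1,\tau_2]).\tag{A.2}$$

Each assertion of Theorem 2.1 involves the values of $T$ on a bounded set only. Composing $T$ with the coordinatewise projection onto a large cube preserves these values and nonexpansiveness. By Brouwer's theorem, we may therefore assume in Appendices A and B that $T$ has a fixed point.

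A *signed coordinate* is one of the $2d$ linear maps $\varphi(z)=\pm z_s$. The norm is their maximum.

**Lemma A.1.** *Let $T$ be nonexpansive with a fixed point, let $\alpha\in(0,1)$, and let $0\le b<a$. There is a 2-Lipschitz function $W:\mathbb R^d\to[0,\infty)$ that vanishes wherever $\rho\le b$ and satisfies, for all $z$,*
$$W(z)-W(T_\alpha z)\ge\frac{\alpha(1-\alpha)(a-b)}{4d}\,\mathbb 1\{\rho(T_\alpha z)\ge a\}.\tag{A.3}$$

**Proof.** For $p>0$ define
$$M_p(z):=\max_{n\ge0}\big(\|T_\alpha^nz-z\|-\alpha pn\big),\qquad W(z):=\frac1{a-b}\int_b^aM_p(z)\,dp.$$
Orbits are bounded, so the maximum is attained and the integral is finite. Each $M_p$ is nonnegative and 2-Lipschitz. We have $\|T_\alpha^nz-z\|\le n\alpha\rho(z)$, with equality for $n=1$. Hence $M_p(z)=0$ if and only if $\rho(z)\le p$. Only (A.3) remains to be shown.

Write $z_n=T_\alpha^nz$ and $H(p)=M_p(z_0)-M_p(z_1)$. If $p\ge\rho(z_1)$, then $M_p(z_1)=0$ and $H(p)\ge0$.

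Suppose that $p<\rho(z_1)$. There are $n\ge1$ and a signed coordinate $\varphi$ with
$$M_p(z_1)=\varphi(z_{n+1}-z_1)-\alpha pn.$$
Comparison with $n-1$ shows that $\varphi(z_{n+1}-z_n)\ge\alpha p$. Put $y=\varphi(Tz_0-z_0)$, so that $\varphi(z_1-z_0)=\alpha y$. First,
$$M_p(z_0)\ge\varphi(z_{n+1}-z_0)-\alpha p(n+1)=M_p(z_1)+\alpha(y-p).$$
Second, since $Tz_k=z_{k+1}+\frac{1-\alpha}{\alpha}(z_{k+1}-z_k)$, nonexpansiveness gives
$$\|z_n-z_0\|\ge\varphi(Tz_n-Tz_0)\ge\varphi(z_{n+1}-z_1)+(1-\alpha)(p-y).$$
Subtracting $\alpha pn$ yields $M_p(z_0)\ge M_p(z_1)+(1-\alpha)(p-y)$. Thus
$$H(p)\ge\max\{\alpha(y-p),\,(1-\alpha)(p-y)\}\ge0.$$

In particular $W(z_0)\ge W(z_1)$ in all cases. Now suppose that $\rho(z_1)\ge a$. The number $y$ depends on $p$ but takes at most $2d$ values. For $\eta>0$, the set $\{p\in(b,a):H(p)\le\eta\}$ is therefore covered by $2d$ intervals of length $\eta/(\alpha(1-\alpha))$. It follows that
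$$\int_b^aH(p)\,dp\ge\int_0^\infty\Big(a-b-\frac{2d\eta}{\alpha(1-\alpha)}\Big)^+d\eta=\frac{\alpha(1-\alpha)(a-b)^2}{4d}.\qquad\square$$

**Proof of Theorem 2.1(i).** We may assume $\rho(z_n)>0$. Take $b=0$ and $a=\rho(z_n)$. The residuals are nonincreasing, so the indicator in (A.3) equals 1 at $z_0,\dots,z_{n-1}$. Sum these inequalities and use $W(z_0)-W(z_n)\le2\|z_n-z_0\|$. □

Theorem 2.1(ii) is the case $b=0$ of the next lemma. Inequality (2.2) follows by letting $a$ increase to the minimum residual, when that minimum is positive.

**Lemma A.2.** *If $u$ satisfies (2.1) on $I$ and $0\le b<a$, then*
$$(a-b)\,\big|\{\tau\in I:\rho(u(\tau))>a\}\big|\le8d\,\big(D(I)+\mu(I)\big).$$
*The term $D(I)$ can be omitted if $\rho\le b$ at the left endpoint of $I$.*

**Proof.** Divide $I$ into $N$ cells of length $\alpha=|I|/N<1$, and let $z_0,\dots,z_N$ be the values of $u$ at the division points. By (2.1),
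$$\sum_{k<N}\|z_{k+1}-T_\alpha z_k\|\le\mu(I)+O(\alpha).$$
Summing (A.3) and using the Lipschitz property of $W$, we obtain
$$\frac{(1-\alpha)(a-b)}{4d}\;\alpha\,\#\{k<N:\rho(T_\alpha z_k)\ge a\}\le W(z_0)-W(z_N)+2\mu(I)+O(\alpha).$$
The difference $W(z_0)-W(z_N)$ is at most $2D(I)$, and is at most 0 if $\rho(z_0)\le b$. On the cell that starts at $z_k$, we have $\rho(u(\tau))=\rho(T_\alpha z_k)+O(\alpha)$, uniformly in $k$. Let $N\to\infty$ and apply Fatou's lemma. □

## Appendix B. Proof of Theorem 2.1(iii)

We begin with a statement about finite sequences. Let $z_0,\dots,z_N\in\mathbb R^d$ and $\nu_1,\dots,\nu_N\ge0$. Put $D_{jk}=\|z_k-z_j\|$ and, for $i\le j\le k$,
$$L(j,k)=\sum_{j<m\le k}D_{m-1,m},\qquad \nu(j,k)=\sum_{j<m\le k}\nu_m,\qquad V_i(j,k)=\sum_{j<m\le k}|D_{im}-D_{i,m-1}|.$$

**Lemma B.1.** *Suppose that $A\ge1$ and $V_j(j,k)\le A\big(D_{jk}+\nu(j,k)\big)$ for all $j<k$. Then*
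$$L(0,N)\le(5A)^{4^d}\big(D_{0N}+\nu(0,N)\big).$$

**Proof.** Call a set $Y$ of indices *bent* if it contains no $i<j<k$ with $D_{ik}=D_{ij}+D_{jk}$.

A bent set has at most $Q:=4^d$ elements, by a pigeonhole argument in the manner of Erdős and Szekeres (1935). Label each $j\in Y$ with the set of signed coordinates $\varphi$ such that $\varphi(z_j-z_i)=D_{ij}$ for some $i<j$ in $Y$. Suppose that $j<k$ have the same label, and choose $\varphi$ with $\varphi(z_k-z_j)=D_{jk}$. Then $\varphi$ belongs to the label of $k$, and hence to that of $j$. For the corresponding $i$,
$$D_{ik}\ge\varphi(z_k-z_i)=D_{ij}+D_{jk}.$$
By the triangle inequality this is an equality, which is impossible. So the labels are distinct, and there are only $2^{2d}$ of them.

Put $\pi_Y=\nu+\sum_{i\in Y}V_i$. This is additive over consecutive intervals to the right of $Y$.

*Claim.* Let $Y$ be bent, with $q\ge1$ elements and largest element $j$. Let $k>j$ be such that $Y\cup\{m\}$ is bent whenever $j<m<k$. Then $L(j,k)\le(5A)^{Q-q}\pi_Y(j,k)$.

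We use downward induction on $q$. In all cases,
$$L(j,j+1)=V_j(j,j+1)\le\pi_Y(j,j+1).$$
If $q=Q$, then $k=j+1$ and we are done.

Let $q<Q$ and $K=(5A)^{Q-q-1}$. Put $m_0=j+1$. Given $m_r<k$, let $m_{r+1}$ be the least $m>m_r$ such that $m=k$ or $Y\cup\{m_r,m\}$ is not bent. Apply the induction hypothesis to $Y\cup\{m_r\}$, and bound $V_{m_r}$ by the assumption of the lemma. This gives
$$L(m_r,m_{r+1})\le K\big((1+A)\pi_Y(m_r,m_{r+1})+A\,D_{m_r,m_{r+1}}\big).$$

If $m_{r+1}<k$, then both $Y\cup\{m_r\}$ and $Y\cup\{m_{r+1}\}$ are bent. The aligned triple in their union must be $(i,m_r,m_{r+1})$ for some $i\in Y$. Thus
$$D_{m_r,m_{r+1}}=D_{i,m_{r+1}}-D_{i,m_r}\le\pi_Y(m_r,m_{r+1}).$$
For the last piece, $D_{m_r,k}\le D_{j,m_r}+D_{jk}\le2\pi_Y(j,k)$. Adding all the pieces and the first step gives
$$L(j,k)\le K(1+4A)\pi_Y(j,k)\le5AK\,\pi_Y(j,k),$$
which proves the claim.

Every set of two indices is bent. The lemma follows on taking $Y=\{0\}$ and $k=N$, since $\pi_Y(0,N)\le(1+A)(D_{0N}+\nu(0,N))$. □

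For a path satisfying (2.1), write $\rho(\tau)$ for $\rho(u(\tau))$. Errors may make this function increase, so we first treat its running minimum.

**Lemma B.2.** *Let $I=[\tau_1,\tau_2]$ and $\underline\rho(\tau)=\min_{[\tau_1,\tau]}\rho$. Then*
$$\int_I\underline\rho\le\frac{C_d}{8}\big(D(I)+\mu(I)\big).$$

**Proof.** Put $X=D(I)+\mu(I)$. If $\underline\rho$ is constant, the result follows from (2.2). Otherwise choose levels
$$\min_I\rho=a_0<a_1<\dots<a_N=\rho(\tau_1),$$
and let $\sigma_m$ be the first time at which $\rho=a_m$. Then $\sigma_0>\dots>\sigma_N=\tau_1$, and $a_m$ is the minimum of $\rho$ on $[\tau_1,\sigma_m]$. Put $z_m=u(\sigma_m)$ and $\nu_m=\mu([\sigma_m,\sigma_{m-1}])$. By (2.2),
$$a_j(\sigma_j-\sigma_k)\le8d\big(D_{jk}+\nu(j,k)\big)\qquad(j<k).\tag{B.1}$$

For $m>j$, inequality (A.2) with $z=z_j$ gives
$$D_{j,m-1}-D_{jm}\le a_j(\sigma_{m-1}-\sigma_m)+\nu_m.$$
The variation of a sequence is its net increase plus twice its total decrease. Hence, by (B.1),
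$$V_j(j,k)\le D_{jk}+2a_j(\sigma_j-\sigma_k)+2\nu(j,k)\le18d\big(D_{jk}+\nu(j,k)\big).$$

Next, (2.2) gives $a_0|I|\le8dX$. By (A.2), $\|u(\tau_2)-z_0\|\le8dX+\mu(I)$, and so $D_{0N}+\nu(0,N)\le10dX$. Lemma B.1 with $A=18d$ now gives $L(0,N)\le10d(90d)^{4^d}X$.

Using (B.1) for consecutive indices, we conclude that
$$a_0(\tau_2-\sigma_0)+\sum_{m=1}^Na_{m-1}(\sigma_{m-1}-\sigma_m)\le8dX+8d\big(L(0,N)+X\big)\le(90d)^{4^d+2}X.$$
The left side tends to $\int_I\underline\rho$ as the spacing of the levels tends to zero. □

**Proof of Theorem 2.1(iii).** Write $C=C_d$ and $\theta=\theta_d$. Since $|\rho'|\le2\|u'\|\le4\rho$, the residual is either identically zero or everywhere positive. Only the second case needs proof.

The derivative $u'$ is uniformly continuous, and $\|u'\|\ge(1-\theta)\rho$. Hence $\ell<2D$ on all sufficiently short subintervals. If the assertion fails, there is therefore a shortest nondegenerate subinterval on which $\ell\ge CD$. Rename it $I$. By minimality and continuity, $\ell(J)\le CD(J)$ for every interval $J\subseteq I$.

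Let $\underline\rho$ be the running minimum on $I$, and let $I'$ be a component of $\{\rho>\underline\rho\}$. On $I'$ the running minimum is a constant $b>0$, and $\rho=b$ at the left endpoint. Lemma A.2 gives
$$b\,\big|\{\tau\in I':\rho(\tau)>2b\}\big|\le8d\,\mu(I')\le8d\theta\,\ell(I').\tag{B.2}$$
Each component $J$ of the set in (B.2) starts at a point where $\rho=2b$. Applying (A.2) with this point as $z$ gives
$$\ell(J)\le CD(J)\le C\big(2b|J|+\theta\ell(J)\big).$$
Since $C\theta\le1/2$, we get $\ell(J)\le4Cb|J|$. Summing over $J$ and $I'$ and using (B.2),
$$\int_{\{\rho>2\underline\rho\}}\rho\le32dC\theta\,\ell(I).$$

Together with Lemma B.2, this yields
$$\ell(I)\le\frac C4\big(D(I)+\theta\ell(I)\big)+32dC\theta\,\ell(I)\le\frac C4D(I)+\frac12\ell(I).$$
So $\ell(I)\le CD(I)/2\le\ell(I)/2$, contradicting $\ell(I)>0$. □

## Appendix C. Proofs for Sections 2.3 and 3

**Proof of Lemma 2.2.** In every state, $x_s^1$ secures at least $u_s-\rho-w$ in the auxiliary game. Against any strategy of Player 2, the states $s_n$ and payoffs $r_n$ therefore satisfy
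$$(1-\delta)\,\mathbb E r_n\ge\mathbb Eu_{s_n}-\delta\,\mathbb Eu_{s_{n+1}}-(1-\delta)\varepsilon.$$
Summing with weights $\delta^n$ gives $U_s\ge u_s-\varepsilon$. Summing with equal weights gives the average guarantee. The argument for Player 2 is symmetric. □

**Lemma C.1.** *Along the trajectories of (3.1) and (4.1), for almost all $t$,*
$$\dot w\le-w+2\|\dot u\|+2|\dot\delta|.\tag{C.1}$$
*With undiscounted auxiliary games, the same holds without the last term.*

**Proof.** Fix a state and put $b^i=x_s^i+\dot x_s^i$. The functions $\overline f=\max f_s(\cdot,x_s^2)$ and $\underline f=\min f_s(x_s^1,\cdot)$ are locally Lipschitz in $t$. At a time when all the derivatives exist, each has the derivative obtained by holding an optimiser fixed. Thus
$$\dot{\overline f}=f_s(b^1,b^2)-\overline f+\partial_tf_s(b^1,x_s^2),\qquad \dot{\underline f}=f_s(b^1,b^2)-\underline f+\partial_tf_s(x_s^1,b^2).$$
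Here $\partial_tf_s$ is the change caused by $u$ and $\delta$. In the discounted dynamics $u$ stays in $[0,1]^S$, so $|\partial_tf_s|\le\|\dot u\|+|\dot\delta|$. In the undiscounted dynamic, $|\partial_tf_s|\le\|\dot u\|$. Subtract the two equations and maximise over states. □

**Lemma C.2.** *Consider (3.1), discounted or undiscounted, with $\theta:=8\kappa\le1/10$. There is $t_0\in[0,\infty]$ such that*
$$\theta\rho\le w\le w(0)e^{-t/2}\quad\text{for }t<t_0,\qquad w\le\theta\rho\quad\text{for }t\ge t_0.$$

**Proof.** We have $\|\dot u\|\le\kappa(\rho+w)$ and $|\dot\rho|\le2\|\dot u\|$. Whenever $w\ge\theta\rho$, it follows that $\|\dot u\|\le(1+\theta)w/8$. At almost all such times, (C.1) bounds both $\dot w$ and $\dot w-\theta\dot\rho$ above by
$$-w+\tfrac14(1+\theta)^2w\le-\tfrac12w.$$
Thus $(w-\theta\rho)^+$ is nonincreasing. Let $t_0$ be the first time at which it vanishes. □

**Proof of Theorem 3.1.** Put $\lambda=1-\delta$, $\theta=8\kappa$ and $y=u-\mathrm{Val}(\delta)$. In the time variable $\tau=\kappa t$, the path $u$ satisfies (2.1) with $T=\Phi_\delta$ and $\|e\|\le w$. By (A.1) and the contraction property,
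$$\|y\|'\le-\lambda\|y\|+\|e\|.\tag{C.2}$$
Since $w(0)\le1$ and $\|y(0)\|\le1$, Lemma C.2 gives
$$\|y\|\le(1+4\kappa)e^{-\kappa\lambda t}\qquad(t\le t_0).\tag{C.3}$$

After $t_0$ we have $\|e\|\le\theta\rho$. Take an interval $I=[\tau_1,\tau_1+2/\lambda]$ in this phase, and put $G=\max_I\|y\|$. Then $D(I)\le2G$, and $\rho\le2G$ on $I$. We claim that
$$\mu(I)\le G/10.\tag{C.4}$$

If $\kappa\le\kappa_d$, Theorem 2.1(iii) gives $\mu(I)\le2\theta_dC_dG\le G/10$.

Otherwise $\theta\le1/(250d\Lambda)$, where $\Lambda=\log(2/\lambda)\ge\log2$. We may assume $G>0$. By Theorem 2.1(ii),
$$\ell(I)=\int_0^{2G}|\{\rho>a\}|\,da\le\lambda G|I|+\int_{\lambda G}^{2G}\frac{8d\,(2G+\theta\ell(I))}{a}\,da=2G+8d\Lambda\big(2G+\theta\ell(I)\big).$$
Hence $\ell(I)\le20d\Lambda G$, and (C.4) follows again.

By (C.2) and (C.4),
$$\|y(\tau)\|\le e^{-\lambda(\tau-\tau_1)}\|y(\tau_1)\|+G/10\qquad(\tau\in I).$$
Consequently $G\le\frac{10}9\|y(\tau_1)\|$, and
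$$\|y(\tau_1+2/\lambda)\|\le\big(e^{-2}+\tfrac19\big)\|y(\tau_1)\|\le e^{-1}\|y(\tau_1)\|.$$
Iterating from $t_0$ and using (C.3), we obtain for all $t$
$$\|y\|\le\tfrac{10e}{9}(1+4\kappa)e^{-\kappa\lambda t/2}\le4e^{-\kappa\lambda t/2}.$$
Therefore $\rho\le8e^{-\kappa\lambda t/2}$ and $w\le\max\{e^{-t/2},\theta\rho\}\le e^{-\kappa\lambda t/2}$. Lemma 2.2 completes the proof. □

**Proof of Corollary 3.2.** The recursion is a bounded Euler scheme for (3.1), with step sizes that tend to zero and have infinite sum. The right side of (3.1) is upper semicontinuous with nonempty compact convex values.

By Benaïm et al. (2005, Proposition 1.3, Lemma 3.5 and Theorem 3.6), each limit point of such a scheme lies on a solution that is defined for all real times and remains in the limit set. Apply Theorem 3.1 from an initial time tending to $-\infty$. Every limit point then has $u=\mathrm{Val}(\delta)$ and $E_\delta(x)=0$, and $E_\delta$ is continuous. □

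**Proof of Theorem 3.3.** Replace $r$ by $r-g$ and $u(t)$ by $u(t)-\kappa gt\mathbf 1$. This preserves the best responses and the form of (3.1). So we may assume that $g=0$ and that $h$ is a fixed point of $T=\Psi$.

Put $\varepsilon=\rho+w$ and apply Lemma C.2. If $t_0=\infty$, then $\varepsilon$ decays exponentially. Otherwise, for every interval $I=[\tau_0,\tau]$ with $\tau_0=\kappa t_0$, Theorem 2.1(iii) and (A.2) with $z=h$ give
$$\ell(I)\le C_dD(I)\le C_d\big(2\|u(\tau_0)-h\|+\theta_d\,\ell(I)\big).$$
Since $C_d\theta_d<1$, the residual is integrable, and so is $\varepsilon$.

In both cases $\|\dot u\|\le\kappa\varepsilon$ is integrable, so $u$ converges. Then $\rho$ converges, necessarily to zero. Hence the limit of $u$ is a fixed point, and $\varepsilon\to0$.

Finally, against any strategy of Player 2, the stationary strategy $x^1(t)$ yields
$$\mathbb Er_n\ge\mathbb Eu_{s_n}(t)-\mathbb Eu_{s_{n+1}}(t)-\varepsilon(t).$$
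Averaging over $n$ gives the guarantee. The argument for Player 2 is symmetric. □

## Appendix D. Proof of Theorem 4.1

Equation (4.1)(a) gives $\lambda:=1-\delta=c/\log t$ for some $c\in(0,1)$. By the expansion of Bewley and Kohlberg (1976), we can choose $\beta\in(0,c/2)$ such that
$$\|\mathrm{Val}(\delta)-v\|=O(\lambda^{2\beta}),\qquad \Big\|\frac{d\,\mathrm{Val}}{d\delta}\Big\|=O(\lambda^{2\beta-1}).\tag{D.1}$$
By Lemma 2.2, it suffices to prove that
$$\|u-v\|=O(\lambda^\beta)\quad\text{and}\quad\rho+w=O(\lambda^{1+\beta}).\tag{D.2}$$

*Case 1: $\kappa(t)=1/t$.* By (C.1), $\dot w\le-w+O(1/t)$, so $w=O(1/t)$. In the time variable $\tau=\log t$,
$$u'=\Phi_\delta(u)-u+e,\qquad\|e\|=O(\exp(-\tau)).$$
For $y=u-\mathrm{Val}(\delta)$, inequalities (A.1) and (D.1) give
$$\|y\|'\le-\frac c\tau\|y\|+O(\tau^{-1-2\beta}).$$
Since $2\beta<c$, integration yields $\|y\|=O(\tau^{-2\beta})$, and hence $\|u-v\|=O(\tau^{-2\beta})$.

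Now let $q=\Phi_\delta(u)-u$, so that $\rho=\|q\|$. We have $q'+q=(\Phi_\delta(u))'-e$. By (2.4),
$$\|(\Phi_\delta(u))'\|\le\|u'\|+\delta'\le\rho+\|e\|+\delta'.$$
Thus (A.1) gives
$$\rho'\le\delta'+2\|e\|.\tag{D.3}$$

Fix a large $\tau$, and take $I=[\tau-\tau^{1-\beta},\tau]$ and $T=\Phi_{\delta(\tau)}$. The discount factor changes by $O(\tau^{-1-\beta})$ on $I$. Therefore $u$ satisfies (2.1) for this fixed map with error $O(\tau^{-1-\beta})$, and $|\rho-\rho_T(u)|=O(\tau^{-1-\beta})$ on $I$. Since $D(I)=O(\tau^{-2\beta})$, inequality (2.2) gives
$$\min_I\rho=O(\tau^{-1-\beta}).$$
Integrating (D.3) from a minimising time to $\tau$ shows that $\rho(\tau)=O(\tau^{-1-\beta})$. This proves (D.2).

*Case 2: $\kappa$ is constant.* Put $\theta=8\kappa\le\theta_{d+1}/2$, $\gamma(t)=t^{-1/2}$ and $\tilde\rho=\max\{\rho,\gamma\}$. The calculation in Lemma C.2 acquires only terms of order $1/t$, which are $o(\gamma)$. Hence, for almost all large $t$ with $w\ge\theta\tilde\rho$,
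$$\frac d{dt}(w-\theta\tilde\rho)\le-w+\tfrac14(1+\theta)^2w+O(1/t)\le-\tfrac12\theta\gamma.$$
As $\gamma$ is not integrable, $w\le\theta\tilde\rho$ from some time on.

Fix a large $t_1$, and let a subscript 1 denote evaluation at $t_1$. Put $T=\Phi_{\delta_1}$ and $t_2=t_1+2/(\kappa\lambda_1)$. On $[t_1,t_2]$ we have $|\delta-\delta_1|=o(\gamma_1)$. So, in the time variable $\kappa t$, the path $u$ satisfies (2.1) with
$$\|e\|\le2\theta\max\{\rho_T(u),\gamma_1\}.$$

Append to $u$ a coordinate that moves at constant speed $\gamma_1$, and let $T$ act on this coordinate by adding $\gamma_1$. The extended map is nonexpansive on $\mathbb R^{d+1}$, and its residual is $\max\{\rho_T,\gamma_1\}$. Let $G$ be the maximum of $\|u-\mathrm{Val}(\delta_1)\|$ over the period. Theorem 2.1(iii) bounds the accumulated error by
$$\theta_{d+1}C_{d+1}\max\{2G,\,2\gamma_1/\lambda_1\}\le\frac G{10}+\frac{\gamma_1}{\lambda_1}.$$

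Put $Y(t)=\|u(t)-\mathrm{Val}(\delta(t))\|$. By (2.4) and contraction, $\|\mathrm{Val}(\delta)-\mathrm{Val}(\delta_1)\|\le|\delta-\delta_1|/\lambda_1$. The argument following (C.4) therefore gives
$$\max_{[t_1,t_2]}Y\le\tfrac{10}9Y(t_1)+O(\gamma_1/\lambda_1),\qquad Y(t_2)\le e^{-1}Y(t_1)+O(\gamma_1/\lambda_1).$$
The ratio of the values of $\gamma/\lambda$ at $t_1$ and $t_2$ tends to 1. Iteration thus yields $Y=O(\gamma/\lambda)$. Consequently $\rho+w=O(t^{-1/2}\log t)$, and (D.2) follows from (D.1). □

## Appendix E. Proofs for Section 5

**Proof of Theorem 5.1.** The unit ball about the fixed point is invariant under $T$, so $\|z_n-z_0\|\le2$. Theorem 2.1(i) gives $\rho(z_n)\le64d/n$.

For a nonexpansive self-map of a bounded convex set $B$ in a normed space, Cominetti et al. (2014) prove that
$$\rho(z_n)\le\frac{\operatorname{diam}B}{\sqrt{\pi\alpha(1-\alpha)n}}.$$
Here this gives $\rho(z_n)\le4/\sqrt{\pi n}$, which completes the upper bound.

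For the lower bound, put $m=\min\{d,\lfloor\sqrt{40n}\rfloor\}\ge3$ and $q=m^2/(40n)\le1$. On a cycle of $m$ states, define
$$(Tz)_s=(1-q)z_s+qz_{s+1},\qquad (z_0)_s=\cos(2\pi s/m).$$
Any remaining states are absorbing and have initial coordinate 0. The origin is a fixed point at distance 1 from $z_0$.

Let $\omega=\exp(2\pi\mathrm i/m)$ and $\zeta=1+q(\omega-1)/2$. On the cycle,
$$(Tz_n-z_n)_s=\operatorname{Re}\big(q(\omega-1)\zeta^n\omega^s\big).$$
We have $|\zeta|^2\ge1-2q\pi^2/m^2$, and so $|\zeta|^{2n}\ge1-\pi^2/20\ge1/2$. Also $|\omega-1|\ge4/m$. The norm is at least the root mean square over the cycle, whence
$$\rho(z_n)\ge\frac{q\,|\omega-1|\,|\zeta|^n}{\sqrt2}\ge\frac{2q}m=\frac m{20n}.$$
Since $m\ge\min\{d,\sqrt n\}$, this proves the lower bound. □

**Proof of Theorem 5.2.** The properties of $\Phi_\delta$ and $\Psi$ in Section 2.3, including Lemma 2.2, hold unchanged with compact action sets. For $n\ge1$ put $u_n=z_n/(\alpha n)\in[0,1]^S$. The auxiliary games at $(u_n,\delta_n)$ are the undiscounted ones at $z_n$, divided by $1+\alpha n$. Hence
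$$y_n:=\Phi_{\delta_n}(u_n)-u_n=\frac{\Psi(z_n)-z_n-u_n}{1+\alpha n}.$$
By Lemma 2.2, both conclusions follow once we show that $n\|y_n\|\to0$. Since $\|\Psi(z_n)-z_n\|\le\|\Psi(0)\|\le1$, we already have $y_n=O(1/n)$.

Equation (5.1) becomes $u_{n+1}=u_n+\alpha_ny_n$, where $\alpha_n=\alpha+(1-\alpha)/(n+1)$. An averaged step does not increase the residual, so (2.4) gives
$$\|y_{n+1}\|\le\|y_n\|+\delta_{n+1}-\delta_n.\tag{E.1}$$

Fix $\eta\in(0,1/4)$ and $n\ge1/\eta$. Put $N=\lceil\eta n\rceil$ and $T=\Phi_{\delta_n}$. Below, the implied constants depend only on $\alpha$ and $d$. For $n-N\le k<n$ we have $\delta_n-\delta_k=O(\eta/n)$. By (2.4) and (E.1),
$$\|u_{k+1}-T_\alpha u_k\|=O(\eta/n),\qquad\rho_T(T_\alpha u_k)\ge\|y_n\|-O(\eta/n).$$

Let $a$ be the least of the residuals $\rho_T(T_\alpha u_k)$. If $a>0$, sum (A.3) with $b=0$ over these $k$ to get
$$\frac{\alpha(1-\alpha)}{4d}\,Na\le2\|u_n-u_{n-N}\|+O(N\eta/n).$$
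This is also true if $a=0$. Therefore
$$n\|y_n\|=O\Big(\frac{\|u_n-u_{n-N}\|}{\eta}+\eta\Big).$$
The sequence $u_n$ converges. Let $n\to\infty$ and then $\eta\to0$. □

## References

Akian, M., Gaubert, S., Naepels, U., Terver, B., 2023. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration. arXiv:2305.02458.

Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer, Berlin.

Baillon, J.-B., Bruck, R.E., 1996. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, New York, 51–81.

Baudin, L., Laraki, R., 2022. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. In: International Conference on Machine Learning. arXiv:2111.04317.

Benaïm, M., Hofbauer, J., Sorin, S., 2005. Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 328–348.

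Bewley, T., Kohlberg, E., 1976. The asymptotic theory of stochastic games. Math. Oper. Res. 1, 197–208.

Blackwell, D., Ferguson, T.S., 1968. The Big Match. Ann. Math. Stat. 39, 159–163.

Bravo, M., Cominetti, R., 2018. Sharp convergence rates for averaged nonexpansive maps. Isr. J. Math. 227, 163–188.

Cominetti, R., Soto, J.A., Vaisman, J., 2014. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Isr. J. Math. 199, 757–772.

Dmitriev, N., Dynkin, E., 1946. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10, 167–184.

Erdős, P., Szekeres, G., 1935. A combinatorial problem in geometry. Compos. Math. 2, 463–470.

Harris, C., 1998. On the rate of convergence of continuous-time fictitious play. Games Econ. Behav. 22, 238–259.

Hofbauer, J., Sorin, S., 2006. Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst., Ser. B 6, 215–224.

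Hoffman, A.J., Karp, R.M., 1966. On nonterminating stochastic games. Manag. Sci. 12, 359–370.

Lee, J., Ryu, E.K., 2025. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. In: International Conference on Learning Representations.

Leslie, D.S., Perkins, S., Xu, Z., 2020. Best-response dynamics in zero-sum stochastic games. J. Econ. Theory 189, 105095.

Ozdaglar, A., Sayin, M.O., Zhang, K., 2021. Independent learning in stochastic games. arXiv:2111.11743.

Sayin, M.O., Parise, F., Ozdaglar, A., 2022. Fictitious play in zero-sum stochastic games. SIAM J. Control Optim. 60, 2095–2114.

Shapley, L.S., 1953. Stochastic games. Proc. Natl. Acad. Sci. USA 39, 1095–1100.

Stepanov, E., Teplitskaya, Y., 2017. Self-contracted curves have finite length. J. Lond. Math. Soc. 96, 455–481.

Vigeral, G., 2010. Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. ESAIM Control Optim. Calc. Var. 16, 809–832.

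Zolotov, V., 2018. Sets with small angles in self-contracted curves. arXiv preprint.
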